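# A Calendar Time Bound for Q-Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A training set collected under a fixed exploration policy must in general be exponentially large in the horizon $T$. Adaptive exploration reduces this to a polynomial, but if each subject's policy is set at entry then the study can take nearly $T^2$ periods. We show that for Markovian dynamics both costs can be avoided at once, with arbitrary nonlinear approximation spaces. It suffices that the spaces have bounded Rademacher complexity and contain the one-step conditional expectations. Polynomially many subjects then yield a nearly optimal policy, in a study that outlasts a single trajectory by an arbitrarily small fixed fraction. The same holds for any finite class of models with bounded coverability. Lower bounds show that the tradeoff between duration and sample size is sharp up to a constant in the exponent.

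**Keywords:** multistage decisions; reinforcement learning; staggered recruitment; exploration; function approximation

## 1. Introduction

Consider a study of a chronic disorder in which each subject passes through $T+1$ decision epochs. The study spends two resources, subjects and calendar time. Many subjects can be followed at once, but no subject can be hurried, paused or restarted. The same is true of clients in a marketing study and of robots run in parallel.

Murphy (2005) analyzed the quickest such study. All trajectories are collected under one exploration policy, and batch Q-learning is applied with a general approximation space. The number of trajectories she requires is exponential in $T$. In her discussion she observes that actions could be chosen online if recruitment were much slower than the horizon. This paper asks how slow recruitment really has to be.

Existing results suggest that it must be very slow. Polynomial sample sizes with general function approximation are obtained by repeatedly collecting trajectories and then revising the policy (Wang, Salakhutdinov and Yang, 2020; Kong et al., 2021; Xie et al., 2023; Amortila, Foster and Krishnamurthy, 2024; Modi et al., 2024). Even for tabular and linear models, about $T$ such rounds are necessary and sufficient, up to logarithmic factors (Huang et al., 2022; Zhang et al., 2022; Barnea, Levy and Mansour, 2026). This amounts to about $T^2$ periods. Staggered starts and policy changes in mid-trajectory are used in practice (Dimakopoulou and Van Roy, 2018; Piché et al., 2025; Lim and Yoo, 2026), but we know of no published guarantee of the kind given here.

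Our main result is a design that recruits for $K$ periods, ends after $T+K$ periods, and uses a number of subjects that is a polynomial of degree $O(1+T/K)$. It applies under either of two conditions. The first concerns only the approximation spaces used by Q-learning. It requires no linear structure, known features, model of the observations or bound on the eluder dimension. The second allows an arbitrary finite class of models with bounded coverability. Thus recruitment can be completed well before the first subject finishes. We also prove that the degree $T/K$ is necessary. Furthermore, nearly $T^2$ periods are necessary if policies are fixed at entry, or if arbitrary non-Markovian dynamics are allowed.

The difficulty is that subjects must act before anyone knows which later observations are worth reaching. Each time they hedge among the possibilities, a fraction of them is lost, and these losses can multiply over the horizon. In our design each cohort aims at the current position of the cohort just ahead of it, reweighted by a value function. These reweighted targets obey a conservation law, which bounds the losses of all cohorts jointly.

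Several ingredients are borrowed. The one-step optimization is a version of the program of Eisenberg and Gale (1959). Testing models through regressions is in the spirit of Ayoub et al. (2020). Guarding against every model in a confidence set is familiar from batch learning (Uehara and Sun, 2022).

Section 2 gives the setting and Section 3 the design. Section 4 shows that errors which are small on the resulting training set are small under every policy. Section 5 contains the two main theorems.

## 2. Preliminaries

A trajectory is $\{O_0,A_0,\ldots,A_T,O_{T+1}\}$, with $T\ge1$. Put $H=T+1$. The action space $\mathcal A$ has $L\ge2$ elements. To avoid measure theory we take the observation space $\mathcal O$ to be finite; no upper bound below depends on its size. The rewards are $R_t=r_t(O_{t+1})\in[0,1]$ for known functions $r_t$. The initial observation is a constant $o_0$. Random baseline information can be recorded in $O_1$ after a dummy action, so the error below is an average generalization error in Murphy's sense.

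A *model* $M$ consists of transition probabilities $f^M_{t+1}(o'\mid o,a)$, $t=0,\ldots,T$. For functions $h$ on $\mathcal O$ and $Q$ on $\mathcal O\times\mathcal A$ write

$$P^M_th(o,a)=\sum_{o'}f^M_{t+1}(o'\mid o,a)h(o'),\qquad \bar Q(o)=\max_aQ(o,a),\qquad \mathcal T^M_th=\overline{P^M_th}.$$

The superscript is dropped for the true model. For a measure $\nu$, let $\langle\nu,h\rangle$ be the integral of $h$ and $|\nu|$ the total mass. Products and ratios of measures and functions are taken pointwise. For a randomized decision rule $p$, put $(p\cdot Q)(o)=\sum_ap(a\mid o)Q(o,a)$. The value of a policy $\pi$ is $V_\pi=E_\pi\sum_tR_t$. Its generalization error is $V^*-V_\pi$, where $V^*=\max_\pi V_\pi$.

Calendar time is divided into periods $s=0,1,\ldots$. A subject who enters in period $k$ shows $O_t$ at the start of period $k+t$ and must receive $A_t$ in that period. Subjects evolve independently given their actions. An *$(n,K)$-design* enters at most $n$ subjects, all in periods $0,\ldots,K-1$. Its choices in a period may be randomized and may use everything observed by the start of that period. After $T+K$ periods it outputs a policy.

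The Rademacher complexity of a class $\mathcal F$ is

$$\mathfrak R_m(\mathcal F)=\max_{z_1,\ldots,z_m}E\sup_{F\in\mathcal F}\frac1m\sum_{i=1}^m\epsilon_iF(z_i),$$

where the $\epsilon_i$ are independent random signs. We assume one of the following.

**Condition Q.** There are known closed classes $\mathcal Q_t$ of functions from $\mathcal O\times\mathcal A$ to $[0,1]$, and a known $d\ge1$, such that $\mathfrak R_m(\mathcal Q_t)\le\sqrt{d/m}$ for all $m$, and $P_th\in\mathcal Q_t$ for every $h:\mathcal O\to[0,1]$.

**Condition M.** The true model lies in a known finite class $\mathcal M$, each member of which satisfies $\sum_o\max_\pi P^M_\pi[O_t=o]\le C$ for $t\le T$.

The closure requirement in Condition Q is of the type used by Wang, Salakhutdinov and Yang (2020). The quantity in Condition M is the coverability of Xie et al. (2023), taken over observations.

We treat the two conditions together. Fix an accuracy $\varepsilon\in(0,1]$ and put $\eta=\varepsilon/(16H^4)$. Under Condition M, let $\mathcal Q_t=\{P^M_th:M\in\mathcal M,\ 0\le h\le1\}$. Under Condition Q, let $\mathcal M$ be the set of all models with $P_t^Mh\in\mathcal Q_t$ for all $t$ and all $0\le h\le1$, and let $C=4d/\eta$. In both cases each $M\in\mathcal M$ has measures $\lambda^M_1,\ldots,\lambda^M_T$ with

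$$1\le|\lambda^M_t|\le C,\qquad \max_\pi E^M_\pi u(O_t)\le\langle\lambda^M_t,u\rangle+\eta\quad\text{for all }0\le u\le1.\tag{1}$$

Under Condition M take $\lambda^M_t(o)=\max_\pi P^M_\pi[O_t=o]$. Under Condition Q use Lemma A1.

## 3. Q-Learning with Staggered Recruitment

We first describe the idea with estimation error ignored. A cohort has law $\nu$ at stage $t$ and is given a measure $\xi$, which represents demand for observations at stage $t+1$. It chooses the rule that maximizes $\langle\xi,\log\nu'\rangle$, where $\nu'$ is its next law. The ratio $g=\xi/\nu'$ acts as a price, and is high where the cohort is scarce. The optimal rule is greedy for $P_tg$, so $v=\mathcal T_tg$ satisfies $\langle\nu,v\rangle=\langle\nu',g\rangle=|\xi|$. The measure $v\nu$ therefore has the same mass as $\xi$. It is passed to the next cohort as demand, together with some new demand for every reachable observation.

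Under Condition Q the densities $\nu'$ cannot in general be estimated. The actual design therefore replaces them by measures that the cohort dominates on a class of test functions.

We may assume $K\le H$, since additional periods can be left unused. Set

$$b=\Big\lceil\frac{2T}K\Big\rceil,\quad B=4CH,\quad \kappa=\frac{40H^4B}{\varepsilon},\quad G=\kappa^{b+4},\quad \alpha=\frac1{6\kappa GH^4},\quad S=\frac B\alpha,\quad \zeta=\frac{\alpha^2}{HL^b}.\tag{2}$$

Define a smoothed maximum and its gradient by

$$\Phi Q(o)=\alpha\log_L\sum_aL^{Q(o,a)/\alpha},\qquad p_Q(a\mid o)=\frac{L^{Q(o,a)/\alpha}}{\sum_{a'}L^{Q(o,a')/\alpha}}.$$

The difference $\Phi Q-p_Q\cdot Q$ is $\alpha$ times the base $L$ entropy of $p_Q$. Hence

$$\bar Q\le\Phi Q\le p_Q\cdot Q+\alpha.\tag{3}$$

**Cohorts.** Cohort $k$ enters in period $k$, for $k=0,\ldots,K-1$. Its stage $t$ rule $p_{k,t}$ is chosen in period $k+t$. Let $\nu_{k,t}$ be the true law of $O_t$ under $p_{k,0},\ldots,p_{k,t-1}$.

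The cohort consists of groups $(k,j,t)$, $0\le j\le t\le T$, each with $m$ subjects; $m$ is specified in Lemma A2. Group $(k,j,t)$ follows the cohort's rules before stage $j$ and takes uniformly random actions from stage $j$ on. The design uses only this group's transitions $(O_t,A_t,O_{t+1})$, which are available from period $k+t+1$. We call it a stage $t$ group and write $\rho_{k,j,t}$ for the law of its $(O_t,A_t)$.

**Test functions.** Let $\mathcal F_t$ be the closed convex hull of $\mathcal Q_t$. For $Q,Q'\in\mathcal F_t$ put

$$\chi_{Q,Q'}(o)=\min\Big\{1,\ \alpha^{-1}\max_a|Q(o,a)-Q'(o,a)|\Big\}.$$

Let $\mathcal G_t$ be the closed convex hull of all the functions $\bar Q$ and $\chi_{Q,Q'}$. It contains $0$, $1$, and $\mathcal T^M_th$ for every $M\in\mathcal M$ and $0\le h\le1$. Let $\mathcal H_t$ be the union of three families: $\mathcal G_t$, the functions $p_Q\cdot Q'$ with $Q,Q'\in\mathcal F_t$, and the functions

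$$\min\Big\{1,\ \frac1\kappa\prod_{i=1}^K\frac{1+Sh_i}{1+Sh_i'}+\frac{GH^3h}{1+Sh'}\Big\},\qquad h_i,h_i',h,h'\in\mathcal G_t.\tag{4}$$

**Retained models.** Under Condition Q, every model passes a stage $T$ group. A model $M$ passes a stage $t<T$ group if, for all $h\in\mathcal H_{t+1}$,

$$E_m[h(O_{t+1})-P^M_th(O_t,A_t)]^2\le\min_{Q\in\mathcal Q_t}E_m[h(O_{t+1})-Q(O_t,A_t)]^2+\zeta^2/2.$$

Here $E_m$ averages the squared quantity over the group. Under Condition M, a model passes if its log likelihood on the group's transitions is within $\Lambda=\log(2H^3|\mathcal M|/\delta)$ of the maximum over $\mathcal M$, where $\delta$ is the permitted failure probability.

Let $\mathcal M_s$ be the set of models that pass all groups with $k+t<s$ (or $\mathcal M$, if there are none). Pick any $M_s\in\mathcal M_s$.

**Choice of rules.** The design maintains measures $e_{k,t}$, prices $g_{k,t}$ and values $v_{k,t}$. Let $e_{k,0}$ be the point mass at $o_0$ and let $v_{k,T}\equiv1$. In period $s$, work backwards through those $t<T$ for which $k=s-t$ is a cohort. Let $\hat\nu_{k,t}$ be the law of $O_t$ under the cohort's earlier rules in model $M_s$. Put

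$$\lambda_{k,t+1}=\lambda^{M_s}_{t+1},\qquad \xi_{k,t+1}=v_{k-1,t+1}\,e_{k-1,t+1}+2\lambda_{k,t+1},\tag{5}$$

with the first term omitted when $k=0$. The measure $e_{k-1,t+1}$ was computed in the previous period. The function $v_{k-1,t+1}$ is either constant or was computed at the previous step of this pass.

Let $\mathcal K$ be the closed convex hull of $\{(P^M_th,h):M\in\mathcal M_s,\ h\in\mathcal G_{t+1}\}$, and let $\beta_t=(5t+3)\alpha$. Choose $\sigma\ge0$ and $(Q,h)\in\mathcal K$ to maximize

$$\langle\xi_{k,t+1},\log(1+\sigma h)\rangle-\sigma\big(\langle\hat\nu_{k,t},\Phi Q\rangle+\beta_t\big).\tag{6}$$

Then set

$$p_{k,t}=p_Q,\qquad g_{k,t+1}=1+\sigma h,\qquad e_{k,t+1}=\frac{\xi_{k,t+1}}{g_{k,t+1}},\qquad v_{k,t}=1+\sigma(\bar Q+\alpha).\tag{7}$$

**The estimated policy.** Under Condition Q, finish with batch Q-learning. Put $\hat Q_{T+1}=0$ and, for $t=T,\ldots,0$, take

$$\hat Q_t\in\arg\min_{Q\in(H-t)\mathcal Q_t}\ \sum\Big[R_t+\max_a\hat Q_{t+1}(O_{t+1},a)-Q(O_t,A_t)\Big]^2,$$

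where the sum is over all subjects in stage $t$ groups. Under Condition M, let the $\hat Q_t$ be the optimal Q-functions of $M_{T+K}$. The output $\hat\pi$ is the greedy policy.

## 4. Generalization Error

Call the study *accurate* if the true model belongs to every $\mathcal M_s$ and

$$\langle\rho_{k,j,t},|P^M_th-P_th|\rangle\le\zeta\quad\text{whenever } t<T,\ k+t<s,\ M\in\mathcal M_s,\ h\in\mathcal H_{t+1}.\tag{8}$$

Lemma A2 shows that this has high probability. Throughout this section the training set is held fixed.

**Lemma 1.** *The maximum in (6) is attained, and every maximizer satisfies*

$$\langle e_{k,t+1},h'\rangle\le\langle\hat\nu_{k,t},p_Q\cdot Q'\rangle+\beta_t+\alpha\quad\text{for all }(Q',h')\in\mathcal K,\tag{9}$$

$$\sigma\big(\langle\hat\nu_{k,t},\bar Q\rangle+\beta_t\big)\le|\xi_{k,t+1}|.\tag{10}$$

**Proof.** Drop the subscripts. The set $\mathcal K$ is compact, and (6) is continuous and at most $|\xi|\log(1+\sigma)-\sigma\beta$. So a maximizer exists. The constant pair $(1,1)$ belongs to $\mathcal K$. At this pair the derivative in $\sigma$ at zero is $|\xi|-1-\alpha-\beta$, which is positive since $|\xi|\ge2$ and $\alpha+\beta<1$. Hence $\sigma>0$ at a maximizer.

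Stationarity in $\sigma$ gives

$$\langle e,h\rangle=\langle\hat\nu,\Phi Q\rangle+\beta.$$

Since $\sigma\langle e,h\rangle\le|\xi|$, this and (3) give (10). Differentiating along the segment from $(Q,h)$ to $(Q',h')$ and dividing by $\sigma$ gives

$$\langle e,h'-h\rangle\le\langle\hat\nu,p_Q\cdot(Q'-Q)\rangle.$$

Add the last two displays and use (3) to obtain (9). ∎

The next lemma says that each cohort dominates its measure $e_{k,t}$ on test functions, and that demand grows only additively.

**Lemma 2.** *In an accurate study, for all $k$ and $t\le T$,*

$$\langle e_{k,t},h\rangle\le\langle\nu_{k,t},h\rangle+5t\alpha\quad\text{for all }h\in\mathcal G_t,\tag{11}$$

$$\langle e_{k,t},v_{k,t}\rangle\le B.\tag{12}$$

*Moreover, each $g_{k,t}$ and each $v_{k,t}$ has the form $1+Sh$ with $h\in\mathcal G_t$.*

**Proof.** We first show that

$$|\langle\hat\nu_{k,t}-\nu_{k,t},u\rangle|\le\alpha\quad\text{for all }u\in\mathcal H_t.\tag{13}$$

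Let $M=M_{k+t}$. Put $u_t=u$ and $u_j=p_{k,j}\cdot P^M_ju_{j+1}$ for $j<t$, so that $u_j\in\mathcal H_j$. Since $\langle\hat\nu_{k,t},u\rangle=u_0(o_0)$, telescoping gives

$$\langle\hat\nu_{k,t}-\nu_{k,t},u\rangle=\sum_{j<t}\big\langle\nu_{k,j},\,p_{k,j}\cdot(P^M_j-P_j)u_{j+1}\big\rangle.$$

By (8) for group $(k,j,j)$, each term is at most $L\zeta$ in absolute value. As $TL\zeta\le\alpha$, (13) follows.

Inequality (11) is trivial at $t=0$. If $h\in\mathcal G_{t+1}$ then $(P_th,h)\in\mathcal K$, because the true model is retained. Thus (9) and (13) give

$$\langle e_{k,t+1},h\rangle\le\langle\nu_{k,t},p_{k,t}\cdot P_th\rangle+\beta_t+2\alpha=\langle\nu_{k,t+1},h\rangle+5(t+1)\alpha.$$

This proves (11). In particular $|e_{k,t}|\le2$.

For $t<T$, apply (11) and (13) to $\bar Q$, and then use (10):

$$\langle e_{k,t},v_{k,t}\rangle\le2+\sigma\big(\langle\hat\nu_{k,t},\bar Q\rangle+5t\alpha+3\alpha\big)\le2+|\xi_{k,t+1}|.$$

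By (5), $|\xi_{k,t+1}|\le2C+\langle e_{k-1,t+1},v_{k-1,t+1}\rangle$. Since $\langle e_{k,T},v_{k,T}\rangle\le2$, backward induction gives $\langle e_{k,t},v_{k,t}\rangle\le4C(H-t)$ and $|\xi_{k,t+1}|\le B$. This proves (12).

Finally, (10) gives $\sigma\le B/(3\alpha)=S/3$. The last assertion follows because $\mathcal G_t$ is convex and contains $0$ and $1$. ∎

Call a pair $(Q,Q')$ of functions in $\mathcal F_t$ *$k$-fitted* if $\langle\rho_{k',j,t},|Q-Q'|\rangle\le\zeta$ for all $k'<k$ and $j\le t$. That is, the two functions nearly agree wherever the cohorts before $k$ were sampled. The following lemma is the heart of the argument.

**Lemma 3.** *Suppose that the study is accurate and that $(Q_t,Q_t')$, $t=0,\ldots,T$, are $K$-fitted. Then for every policy $\pi$,*

$$P_\pi\Big[\max_a|Q_t(O_t,a)-Q_t'(O_t,a)|>\alpha\ \text{ for some }t\Big]\le\frac{\varepsilon}{4H^2}.$$

**Remarks:**

1. This takes the place of the change of measure in Murphy's Lemma 2, which costs a factor $L^{t+1}$. The pairs and the policy may depend on the data.
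2. The proof follows one test trajectory and asks how far along it the earlier cohorts have made the estimates reliable. Each cohort either extends the reliable part by $b$ stages or has a high price at its end. Multiplying over cohorts and regrouping by stages shows that high prices cannot occur too often.

**Proof.** *Step 1: lists of errors.* For $0\le k\le K$ and $0\le j\le T$ we construct a list $\mathcal P_{k,j}$ of at most $H$ pairs in $\mathcal F_j$, all $k$-fitted. The construction runs backwards in $k$. Let $\mathcal P_{K,j}$ consist of $(Q_j,Q'_j)$.

Suppose the lists with first index above $k$ are given. For $0\le t\le T$ define

$$\psi_{k,t}=\frac1{H^3}\sum_{i=k+1}^K\ \sum_{j=t}^{\min(t+b-1,T)}\ \sum_{(Q,Q')\in\mathcal P_{i,j}}\mathcal T_t\cdots\mathcal T_{j-1}\chi_{Q,Q'},$$

where an empty composition is the identity. There are at most $H^3$ summands, each in $\mathcal G_t$. Hence $\psi_{k,t}\in\mathcal G_t$.

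Bound each maximum over actions by a sum. The integral of a summand against $\nu_{k,t}$ is then at most

$$L^{j-t+1}\alpha^{-1}\langle\rho_{k,t,j},|Q-Q'|\rangle\le L^b\zeta/\alpha\le\alpha,$$

since the pair is $i$-fitted and $k<i$. Together with (11), this gives

$$\langle\nu_{k,t},\psi_{k,t}\rangle\le\alpha,\qquad\langle e_{k,t},\psi_{k,t}\rangle\le5H\alpha.\tag{14}$$

For $1\le t\le T$ put

$$W_{k,t}=\prod_{i=k}^{K-1}\frac{v_{i,t}}{g_{i,t}},\qquad u_{k,t}=\min\Big\{1,\ \frac{W_{k,t}}\kappa+\frac{GH^3\psi_{k,t}}{g_{k,t}}\Big\}.$$

By Lemma 2, $u_{k,t}$ has the form (4). By (5) and (7),

$$e_{k,t}\ge\frac{\lambda_{k,t}}{g_{k,t}},\qquad v_{i,t}e_{i,t}\ge\frac{v_{i,t}}{g_{i,t}}\,v_{i-1,t}e_{i-1,t}\quad(i>k).$$

Iterating gives $W_{k,t}\lambda_{k,t}\le v_{K-1,t}e_{K-1,t}$. Thus (12) and (14) imply

$$\langle\lambda_{k,t},u_{k,t}\rangle\le B/\kappa+5GH^4\alpha.\tag{15}$$

Let $\mathcal P_{k,T}$ be empty. For $j<T$, let $\mathcal P_{k,j}$ contain the following pairs.

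* The pair $(Q,P_jh)$, where $(Q,h)$ is the maximizer of (6) for cohort $k$ at stage $j$. It is $k$-fitted by (8), because $\langle\rho,|Q-P_jh|\rangle$ is convex and continuous in $(Q,h)$.
* For each $t$ with $j<t\le T$, the pair $(P^M_ju^{j+1},P_ju^{j+1})$. Here $M=M_{k+t-1}$, $u^t=u_{k,t}$, and $u^i=\mathcal T^M_iu^{i+1}$ for $i<t$. It is $k$-fitted by (8), because $u^{j+1}\in\mathcal H_{j+1}$ and $k'+j<k+t-1$ for all $k'<k$.

There are at most $H$ pairs, so the construction is complete.

*Step 2: exceptional events.* Draw a test trajectory under $\pi$. Say that stage $j$ is *$k$-bad* if some pair in $\mathcal P_{k,j}$ differs by more than $\alpha$ at $(O_j,a)$ for some $a$. Let $\tau_k$ be the first $k$-bad stage, or $\infty$ if there is none. We must bound $P_\pi[\tau_K<\infty]$. Note that $\{\tau_k\ge j+1\}$ is determined by $O_0,\ldots,O_j$.

Fix $k<K$. If stage $j<T$ is not $k$-bad, the first pair in $\mathcal P_{k,j}$ and (7) give $P_jg_{k,j+1}(O_j,a)\le v_{k,j}(O_j)$ for all $a$. Therefore

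$$Z_{k,t}=1_{\tau_k\ge t}\prod_{j<t}\frac{g_{k,j+1}(O_{j+1})}{v_{k,j}(O_j)},\qquad t=0,\ldots,T,$$

is a nonnegative supermartingale with $Z_{k,0}=1$.

In the same way, for fixed $t\ge1$ the pairs of the second kind give

$$E_\pi[1_{\tau_k\ge j+1}u^{j+1}(O_{j+1})]\le E_\pi[1_{\tau_k\ge j}u^j(O_j)]+\alpha,\qquad j<t.$$

By dynamic programming and (1), $u^0(o_0)\le\langle\lambda_{k,t},u_{k,t}\rangle+\eta$. Using (15) and (2) we obtain

$$E_\pi[1_{\tau_k\ge t}u_{k,t}(O_t)]\le B/\kappa+6GH^4\alpha+\eta\le2B/\kappa+\eta.\tag{16}$$

Let $D_{k,t}$ be the event that some stage $j\le T$ with $t\le j<t+b$ is $i$-bad for some $i>k$. Given the trajectory up to $O_t$, its probability is at most $\min\{1,H^3\psi_{k,t}(O_t)\}$. This is at most $u_{k,t}(O_t)$ when $t\ge1$ and $g_{k,t}(O_t)\le G$.

Consider the following events, for $k<K$ and $1\le t\le T$:

(a) $\max_jZ_{k,j}>\kappa$;

(b) $\tau_k\ge t$ and $W_{k,t}(O_t)>\kappa$;

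(c) $\tau_k\ge t$, $g_{k,t}(O_t)\le G$, and $D_{k,t}$ occurs;

(d) $D_{0,0}$ occurs.

Each event (a) has probability at most $1/\kappa$, by the maximal inequality for nonnegative supermartingales. Each event (b) or (c) has probability at most $2B/\kappa+\eta$, by (16). Event (d) has probability at most $H^3\alpha\le1/\kappa$, by (14). Since $2KT+1\le2H^2$, the union has probability at most

$$\frac H\kappa+2H^2\Big(\frac{2B}\kappa+\eta\Big)\le\frac{5H^2B}\kappa+2H^2\eta=\frac\varepsilon{4H^2}.$$

*Step 3: counting in two ways.* Fix a trajectory on which none of these events occurs. Put $y_0=0$ and $y_1=b$. For $1\le k<K$, say that cohort $k$ *stalls* if $y_k\le T$ and $g_{k,y_k}(O_{y_k})>G$. Put $y_{k+1}=y_k$ if it stalls and $y_{k+1}=y_k+b$ otherwise.

We claim that no stage $j<y_k$ is $i$-bad for any $i\ge k$. For $k=1$ this is the failure of (d). If the claim holds for $k$, then $\tau_k\ge y_k$. When the cohort stalls or $y_k>T$, the claim for $k+1$ is immediate. Otherwise it follows from the failure of (c) at $t=y_k$.

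It therefore suffices to show that $y_K>T$. Suppose not. Then the sequence $y_k$ increases at most $T/b\le K/2$ times, so at least $K/2$ cohorts stall. All prices are at least one, and so

$$\prod_{k=1}^{K-1}g_{k,y_k}(O_{y_k})>G^{K/2}\ge\kappa^{2K+T}.\tag{17}$$

On the other hand, since $\tau_k\ge y_k$,

$$g_{k,y_k}(O_{y_k})=Z_{k,y_k}\,v_{k,0}(o_0)\prod_{t=1}^{y_k-1}\frac{v_{k,t}(O_t)}{g_{k,t}(O_t)}.$$

Here $Z_{k,y_k}\le\kappa$ by the failure of (a), and $v_{k,0}(o_0)\le B\le\kappa$ by (12). Multiply over $k=1,\ldots,K-1$ and collect the factors that belong to stage $t$. Because $y_k$ is nondecreasing, the cohorts with $y_k>t$, if there are any, form an interval $k_t,\ldots,K-1$. Their factors multiply to $W_{k_t,t}(O_t)$. This is at most $\kappa$ by the failure of (b), since $\tau_{k_t}\ge y_{k_t}>t$.

Hence the left side of (17) is at most $\kappa^{2K+T}$, a contradiction. ∎

## 5. Finite Sample Bounds on the Average Generalization Error

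**Theorem 1.** *There is a universal constant $c$ with the following property. For every $K\ge1$ and $\varepsilon,\delta\in(0,1]$, there is an $(n,K)$-design, lasting at most $T+K$ periods, whose output satisfies $V^*-V_{\hat\pi}\le\varepsilon$ with probability at least $1-\delta$, where*

$$n\le\Big(\frac{dLH}\varepsilon\Big)^{c(1+T/K)}\log\frac2\delta\qquad\text{under Condition Q,}$$

$$n\le\Big(\frac{CLH}\varepsilon\Big)^{c(1+T/K)}\log\frac{2|\mathcal M|}\delta\qquad\text{under Condition M.}$$

**Remarks:**

1. With $K=1$ the bound is exponential in $T$, as in Murphy (2005). With $K$ any fixed fraction of $T$ it is polynomial. The duration then does not depend on the accuracy, the confidence or the complexity of the approximation space.

2. By Dudley's entropy bound, the covering numbers for neural networks in the fourth remark after Murphy's Theorem 1 give the complexity requirement of Condition Q, with $d$ of the order of the exponent there. For example, suppose that $f_{t+1}(o'\mid o,a)=\phi_t(o,a)^\top\mu_t(o')$, where $\mu_t$ is arbitrary and $\phi_t$ is an unknown network of known architecture. Adding a linear output unit, clipping to $[0,1]$ and taking the closure gives a suitable $\mathcal Q_t$. The representation is then learned while the subjects are in the study.

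3. Condition M requires no bound on the rank of the transitions. For instance, appending an independent, uncontrolled Markov chain of any size to the observations leaves $C$ unchanged. The condition also covers some non-Markovian processes. Suppose a hidden state with $N$ values is determined by the last $w$ observations and actions, as in Efroni et al. (2022). These windows form a Markov model, and summing over the hidden state at the start of the window and over its actions gives $C\le NL^w$.

4. The reward functions are used only in the final estimation step. They need not be known when the subjects are treated.

**Proof of Theorem 1.** Use the design of Section 3 with $m$ as in Lemma A2. It has at most $H^3m$ subjects. Since $b\le1+2T/K$, and $C=64dH^4/\varepsilon$ under Condition Q, this gives the stated bounds on $n$.

Work on the event of Lemma A2, and put

$$\Delta_t=\hat Q_t-P_t\big(r_t+\max_a\hat Q_{t+1}(\cdot,a)\big).$$

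By that lemma, $\Delta_t/(H-t)$ is the difference of a $K$-fitted pair. Since $\alpha\le\varepsilon/(4H^2)$, Lemma 3 gives, for every $\pi$,

$$E_\pi|\Delta_t(O_t,A_t)|\le H\Big(\alpha+\frac\varepsilon{4H^2}\Big)\le\frac\varepsilon{2H}.$$

We finish with a standard telescoping argument (Xie and Jiang, 2020). For every $\pi$,

$$\sum_{t=0}^TE_\pi\Delta_t(O_t,A_t)=\sum_{t=0}^TE_\pi\Big[\hat Q_t(O_t,A_t)-R_t-\max_a\hat Q_{t+1}(O_{t+1},a)\Big]\le\max_a\hat Q_0(o_0,a)-V_\pi,$$

with equality when $\pi=\hat\pi$. Thus, for an optimal policy $\pi^*$,

$$V^*-V_{\hat\pi}\le\sum_{t=0}^T(E_{\hat\pi}\Delta_t-E_{\pi^*}\Delta_t)\le\varepsilon.\qquad∎$$

We turn to lower bounds. In each family below the total reward lies in $[0,1]$ and $V^*=1$. Say that a design *succeeds* on a family if its expected generalization error is at most $1/4$ on every member.

**Theorem 2.**

*1. For all integers $K,w\ge1$, there is a family that satisfies Condition Q with $d=3L^{w+1}$, and Condition M with $C=L^w+1$ and $|\mathcal M|\le L^H$, on which every successful $(n,K)$-design has*

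$$n\ge\tfrac14L^{w\lfloor T/(K+w)\rfloor}.$$

*For the next two parts, put $\ell=\lfloor H/2\rfloor$, $w=\lceil\log_L(4nH)\rceil$ and $J=\lfloor(\ell-1)/w\rfloor$.*

*2. There is a family of $L^\ell$ Markov models with two observations on which every successful $(n,K)$-design that fixes each subject's policy at entry has $K>wJ(J-1)/2$.*

*3. There is a family of $L^\ell$ non-Markovian processes with two observations on which every successful $(n,K)$-design has $K>wJ(J-1)/2$, although $L\ell$ subjects suffice when $K$ is unrestricted.*

**Remarks:**

1. In part 1, suppose $w\le K\le T/2$ and $H\le L^w$. Together with Theorem 1 at $\varepsilon=\delta=1/8$, it shows that the smallest successful sample size has $\log(4n)$ of exact order $(T/K)\log C$.

2. For polynomial $n$, the bound in parts 2 and 3 is of order $T^2/\log_L(nT)$. So it is essential to revise the rules of subjects who are already in the study. Treating histories as observations, part 3 also shows that coverability cannot be omitted from Condition M.

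3. The families are variants of the usual combination lock. Part 2 adds an accounting of calendar time to the layer-by-layer argument of Huang et al. (2022) and Zhang et al. (2022).

**Proof of Theorem 2.** In each part we draw the unknown key $\theta$ uniformly and condition on all of the design's randomization. Success requires that the mean value of the output be at least $3/4$.

*Part 1.* Put $q=K+w$ and $I=\lfloor T/q\rfloor$. Segment $i<I$ consists of stages $iq,\ldots,(i+1)q-1$ and has a key $\theta_i\in\mathcal A^w$. The observation is either the absorbing symbol "out" or the word formed by the actions taken so far in the first $w$ stages of the current segment. At the end of the segment the subject goes out unless the word equals $\theta_i$, in which case the word is erased. After the last segment the observation is unchanged until stage $T$. A subject who is then not out moves to "win" if $A_T$ equals a final key $\theta_I\in\mathcal A$, and goes out otherwise. Only "win" is rewarded. Observations that cannot occur at a stage lead to "out."

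There are at most $3L^w$ observations, and at most $L^w+1$ of them can occur at any one stage. Thus both conditions hold, with $\mathcal Q_t$ the class of all $[0,1]$-valued functions.

Let $N_i$ count the subjects who are not out at stage $iq$. Every subject completes its word for segment $i$ by period $K-1+iq+w-1<(i+1)q$. No observation depends on $\theta_i,\ldots,\theta_I$ before period $(i+1)q$. Hence $EN_{i+1}=L^{-w}EN_i$, and $P[N_I>0]\le nL^{-wI}$.

The event $N_I=0$ does not depend on $\theta_I$, and on this event neither does the output. The mean value of the output is therefore at most $nL^{-wI}+1/2$. This proves part 1.

*Parts 2 and 3.* The key is $\theta\in\mathcal A^\ell$. Let the delay be $D=0$ in part 2 and $D=\ell$ in part 3. Put $O_t=1$ for $t\le D$. For $0\le i<\ell$, let $O_{D+i+1}$ be the indicator that $(A_0,\ldots,A_i)=(\theta_0,\ldots,\theta_i)$. Later observations repeat $O_{D+\ell}$. The only reward is $R_T=O_{T+1}$. The process is Markovian when $D=0$. In either case $\ell$ successive batches of $L$ subjects find $\theta$ one letter at a time.

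Put $s_j=wj(j-1)/2$. Let $\mathcal E_j$ be the event that no subject who enters before period $s_j$ matches the first $jw$ letters of $\theta$. The event $\mathcal E_0$ is certain.

Define experiment $j$ by replacing every $O_t$ with $t>D+jw$ by zero. The design is extended arbitrarily, within its budget, to data that could not otherwise occur. Experiment $j$ depends only on the first $jw$ letters of $\theta$. On $\mathcal E_j$ it agrees with the real experiment through the decisions of period $s_j+D+jw$. Indeed, any observation with $t>D+jw$ that is available by then comes from a subject who entered before $s_j$, and so is zero.

Let $j<J$, and consider a subject who enters before $s_{j+1}=s_j+jw$. In part 2, this subject's policy is fixed by period $s_j+jw$. So are the actions that the policy prescribes at stages $jw,\ldots,(j+1)w-1$ when all observations equal one. In part 3, the actions at these stages have been taken by period $s_j+jw+\ell$, because $(j+1)w\le\ell$.

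In both cases, $\mathcal E_j\setminus\mathcal E_{j+1}$ requires the next $w$ letters of $\theta$ to lie in a list of at most $n$ words determined by experiment $j$. Hence

$$P[\mathcal E_j\setminus\mathcal E_{j+1}]\le nL^{-w}\le\frac1{4H},$$

and $P[\mathcal E_J]>3/4$.

If $K\le s_J$, then on $\mathcal E_J$ the whole study agrees with experiment $J$. The output of that experiment is independent of $\theta_{\ell-1}$, so its mean value is at most $1/2$. The mean value of the real output is then less than $3/4$. ∎

## 6. Discussion

Murphy (2005) linked the online choice of actions to slow recruitment. For Markovian dynamics, Theorem 1 shows that a short recruitment window already removes the exponential dependence on the horizon. It is enough that the regressions of Q-learning be learnable and correctly specified for every bounded response. What the study needs is the freedom to revise the randomization of current subjects in light of those just ahead of them.

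The result is statistical. The design optimizes over sets of models and test functions, and we make no claim of computational efficiency. The constant $c$ is large and has not been optimized, so the bounds are not sample size recommendations for trials with few stages. Two questions remain open. The first is whether the duration $O(T)$ is compatible with the best sample sizes available to fully sequential designs. The second is whether, given coverability, Condition Q can be weakened to closure under the Bellman updates of members of the approximation space alone.

## References

A. Agarwal, S. Kakade, A. Krishnamurthy and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.

P. Amortila, D. J. Foster and A. Krishnamurthy. Scalable online exploration via coverability. *ICML*, 2024.

A. Ayoub, Z. Jia, C. Szepesvári, M. Wang and L. F. Yang. Model-based reinforcement learning with value-targeted regression. *ICML*, 2020.

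I. Barnea, O. Levy and Y. Mansour. The horizon threshold in cooperative multi-agent reward-free exploration. arXiv:2602.01453, 2026.

M. Dimakopoulou and B. Van Roy. Coordinated exploration in concurrent reinforcement learning. *ICML*, 2018.

Y. Efroni, C. Jin, A. Krishnamurthy and S. Miryoosefi. Provable reinforcement learning with a short-term memory. *ICML*, 2022.

E. Eisenberg and D. Gale. Consensus of subjective probabilities: The pari-mutuel method. *Annals of Mathematical Statistics*, 30:165–168, 1959.

J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang and T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. *ICLR*, 2022.

D. Kong, R. Salakhutdinov, R. Wang and L. F. Yang. Online sub-sampling for reinforcement learning with general function approximation. arXiv:2106.07203, 2021.

J. Lim and Y. Yoo. Accelerating safe reinforcement learning with massive parallelism. arXiv:2611.08273, 2026.

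A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

A. Modi, J. Chen, A. Krishnamurthy, N. Jiang and A. Agarwal. Model-free representation learning and exploration in low-rank MDPs. *Journal of Machine Learning Research*, 25, 2024.

M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*, second edition. MIT Press, 2018.

S. A. Murphy. A generalization error for Q-learning. *Journal of Machine Learning Research*, 6:1073–1097, 2005.

A. Piché et al. PipelineRL: Faster on-policy reinforcement learning for long sequence generation. arXiv preprint, 2025.

M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*, 2022.

R. Wang, R. Salakhutdinov and L. F. Yang. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. *NeurIPS*, 2020.

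T. Xie, D. J. Foster, Y. Bai, N. Jiang and S. M. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

T. Xie and N. Jiang. Q* approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*, 2020.

Z. Zhang, Y. Jiang, Y. Zhou and X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*, 2022.

## Appendix A

The two lemmas here are supporting estimates, and no novelty is claimed for them.

**Lemma A1.** *Under Condition Q, every $M\in\mathcal M$ satisfies (1) with $C=4d/\eta$.*

**Proof.** Fix $t\ge1$ and write $f_z=f^M_t(\cdot\mid z)$ for $z\in\mathcal O\times\mathcal A$. Start with $\lambda=0$. While some $z$ has $|(f_z-\lambda)^+|>\eta$, replace $\lambda$ by $\max(\lambda,f_z)$. No point is chosen twice, so this stops after points $z_1,\ldots,z_N$ with $N\ge1$. At that time $|\lambda|\ge\max(1,N\eta)$, and $P^M_{t-1}u\le\langle\lambda,u\rangle+\eta$ for all $0\le u\le1$. It remains to bound $|\lambda|$.

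For real $x_i$, symmetry and Jensen's inequality give $E(\sum_i\epsilon_ix_i)^+\ge\frac12\max_i|x_i|$. Hence

$$\sqrt{dN}\ge E\max_{0\le h\le1}\sum_i\epsilon_iP^M_{t-1}h(z_i)=\sum_oE\Big(\sum_i\epsilon_if_{z_i}(o)\Big)^+\ge\frac{|\lambda|}2.$$

Thus $|\lambda|^2\le4dN\le4d|\lambda|/\eta$. ∎

**Lemma A2.** *Put $\hat h_{t+1}=(r_t+\max_a\hat Q_{t+1}(\cdot,a))/(H-t)$. For a suitable group size $m$, with probability at least $1-\delta$ the study is accurate and every pair $(\hat Q_t/(H-t),P_t\hat h_{t+1})$ is $K$-fitted. For a universal constant $c_0$, one may take*

$$m\le(CLH/\varepsilon)^{c_0b}\log(2/\delta)\quad\text{under Condition Q},\qquad m\le(CLH/\varepsilon)^{c_0b}\log(2|\mathcal M|/\delta)\quad\text{under Condition M}.$$

**Proof.** Both members of each pair lie in $\mathcal Q_t$, since $0\le\hat h_{t+1}\le1$.

The rules followed by group $(k,j,t)$ are functions of the data of groups $(k',j',t')$ with $k'+t'<k+t$. By induction on $k'+t'$, those data do not depend on the subjects of group $(k,j,t)$. Conditionally on those data, the group's $m$ transitions are therefore independent, with $(O_t,A_t)\sim\rho=\rho_{k,j,t}$ and $O_{t+1}$ drawn from the true model. We argue conditionally and take a union bound over the at most $H^3$ groups. By (2), both $1/\alpha$ and $1/\zeta$ are at most $(CLH/\varepsilon)^{O(b)}$.

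*Condition Q.* We use two published facts.

* If $\varphi:[0,1]^r\to\mathbb R$ is $\Gamma$-Lipschitz in each argument, then $\mathfrak R_m(\varphi(\mathcal C_1,\ldots,\mathcal C_r))\le\sqrt{2r}\,\Gamma\sum_i\mathfrak R_m(\mathcal C_i)$ for $[0,1]$-valued classes $\mathcal C_i$. This follows from the vector contraction inequality of Maurer (2016).
* For a $[0,1]$-valued class $\mathcal C$, with probability at least $1-\delta'$ all empirical means are within $2\mathfrak R_m(\mathcal C)+\sqrt{\log(2/\delta')/(2m)}$ of their expectations (Mohri, Rostamizadeh and Talwalkar, 2018, Theorem 3.3, applied to both signs).

Also, taking the closed convex hull leaves $\mathfrak R_m$ unchanged, and $\mathfrak R_m$ is subadditive over unions of classes that contain zero.

Consider the losses $[h(O_{t+1})-Q(O_t,A_t)]^2$ with $Q\in\mathcal Q_t$. Let $h$ range over one of the three families in $\mathcal H_{t+1}$, or over the functions $(r_t+(T-t)\bar Q')/(H-t)$ with $Q'\in\mathcal Q_{t+1}$. For $t=T$ only $h=r_T$ is needed.

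Each of these loss classes is built from $\mathcal Q_t$, the sections $Q'(\cdot,a)$ and the fixed function $r_t$. The construction uses convex hulls, the union that defines $\mathcal G_{t+1}$, and at most three nested compositions. Each composition has at most $L/\alpha$ arguments and is $L\alpha^{-3}$-Lipschitz in each. For (4), this holds because $x\mapsto\min\{1,e^x/\kappa\}$ is 1-Lipschitz, $x\mapsto\log(1+Sx)$ is $S$-Lipschitz, and $GH^3S\le\alpha^{-3}$. Hence each loss class has complexity at most $(L/\alpha)^{O(1)}\sqrt{d/m}$.

Since $d\le C$, an $m$ of the stated size puts all of these empirical losses, in all groups, within $\gamma=\zeta^2/(4H^2)$ of their expectations with probability at least $1-\delta$.

The expected loss of $Q$ exceeds that of $P_th\in\mathcal Q_t$ by exactly $\langle\rho,(Q-P_th)^2\rangle$. So the true model passes, because $2\gamma\le\zeta^2/2$. Any model that passes satisfies

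$$\langle\rho,(P^M_th-P_th)^2\rangle\le\zeta^2/2+2\gamma\le\zeta^2.$$

For batch Q-learning, the average of $\langle\rho,(\hat Q_t/(H-t)-P_t\hat h_{t+1})^2\rangle$ over the stage $t$ groups is at most $2\gamma$. There are at most $H^2$ such groups, so each term is at most $\zeta^2$. The Cauchy–Schwarz inequality gives both assertions.

*Condition M.* We use the standard likelihood argument (see, for example, Agarwal et al., 2020). Let $\mathrm{LR}_M$ be the likelihood ratio of $M$ to the true model on a group, and put

$$x_M=\Big\langle\rho,\ 1-\sum_{o'}\sqrt{f^M_{t+1}(o'\mid\cdot)f_{t+1}(o'\mid\cdot)}\Big\rangle.$$

Then $E\,\mathrm{LR}_M\le1$ and $E\sqrt{\mathrm{LR}_M}\le e^{-mx_M}$. By Markov's inequality and a union bound, with probability at least $1-\delta$, for all groups and all $M$,

$$\log\mathrm{LR}_M\le\Lambda\qquad\text{and}\qquad\tfrac12\log\mathrm{LR}_M\le\Lambda-mx_M.$$

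The first inequality shows that the true model passes. A model that passes has $\log\mathrm{LR}_M\ge-\Lambda$, so the second gives $x_M\le3\Lambda/(2m)$. The Hellinger bound on total variation and Jensen's inequality now yield

$$\langle\rho,|P^M_th-P_th|\rangle\le\sqrt{2x_M}\le\sqrt{3\Lambda/m}\qquad\text{for all }0\le h\le1.$$

Take $m=\lceil3\Lambda/\zeta^2\rceil$. This gives (8). It also gives the assertion about $\hat Q_t$, because $\hat Q_t/(H-t)=P^M_t\hat h_{t+1}$ for $M=M_{T+K}$. ∎
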